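\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amssymb, mathrsfs, amsthm, amsmath}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\supp}{supp}
\newcommand{\one}{\mathbf{1}}

\title{Which linear tastes make large agents competitive?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a continuum of small agents and some large agents, all with linear utilities. We determine the utility profiles for which core and competitive allocations coincide at every strictly positive endowment. With several large agents, their utilities must agree. With one, each commodity must be a best buy for a non-null set of small agents at prices equal to the large agent's marginal utilities. For finitely many small tastes, this says that the large agent's taste lies in their tropical convex hull. At a given endowment, by contrast, detecting a non-competitive core allocation is NP-hard even with one large agent.
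\end{abstract}

\section{Introduction}

An agent can be large without having market power. In the core, the benchmark is the theorem of \cite{Aumann64} that an atomless economy has only competitive core allocations. The classical extensions to economies with atoms give each large agent rivals of its own type, meaning the same preferences and the same endowment.

\cite{GM71} took the rivals to be a large enough mass of small agents. \cite{Shitovitz73} took them to be other atoms, and \cite{GS86} gave a short proof of his theorem. \cite{DGSV72} found sufficient conditions for the weaker conclusion that core allocations are competitive among the small agents. In the opposite direction, \cite{Clark21} studied two-type linear economies with an atom whose type nobody shares. He fixed the two utility functions and asked what follows if equivalence holds in all the resulting economies.

We ask that question of an arbitrary profile of linear utilities: which tastes give core equivalence at every strictly positive endowment? Theorem \ref{main} gives the complete answer when the small agents have positive measure. A lone atom needs no rival of its own type, or even of a nearby type. It is enough, and it is necessary, that for each commodity some small agents value it at least as highly as the atom does, relative to every other commodity. Equivalence then holds however large the atom is. Several atoms must have a common taste, but their endowments can differ arbitrarily, so within this class the equal endowment hypothesis of Shitovitz can be dropped.

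For finitely many atoms we also determine when the conclusion of \cite{DGSV72} holds at every strictly positive endowment. Finally we fix the endowment. With one atom and a single small taste, equivalence is decided by one inequality. This corrects Theorem 1 of \cite{Clark21}, according to which equivalence always fails in the two-type case when there are gains from trade. With one atom and many small tastes, detecting a failure is NP-hard.

\section{Model}

\paragraph{The economy} There are $l\geq 2$ commodities. We write $e_k$ for the unit vectors of $\mathbb{R}^l$, $\one_K=\sum_{k\in K}e_k$, and $\one$ for the vector of ones. The agents form a finite measure space $(T,\mathscr{T},\mu)$. It is partitioned into an atomless part $T_0$, whose members are called \emph{small}, and at most countably many atoms $A_i$, $i\in I$. We assume throughout that $\mu(T_0)>0$. For $B\subseteq I$ put $A_B=\bigcup_{i\in B}A_i$.

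A \emph{taste} is a vector in $\mathbb{R}^l_{++}$ with coordinates summing to one. A \emph{taste profile} is a measurable map $t\mapsto a_t$ into tastes, and agent $t$ has utility $a_t\cdot y$ for $y\in\mathbb{R}^l_+$. A measurable map is almost everywhere constant on an atom, so each atom has a taste. An \emph{allocation} is an integrable map $x:T\to\mathbb{R}^l_+$.

\begin{definition}
An endowment is an allocation $\omega$ with $\omega(t)\in\mathbb{R}^l_{++}$ for all $t$. An economy $\mathscr{E}$ consists of a space of agents, a taste profile and an endowment.
\end{definition}

Strict positivity is thus part of the word endowment. It prevents one from removing agents from the market by giving them nothing. Put $\bar\omega=\int\omega$. An allocation $x$ is \emph{feasible} if $\int x=\bar\omega$. We describe atoms by their totals $\Omega_i=\int_{A_i}\omega$ and $X_i=\int_{A_i}x$.

\paragraph{Core and competitive equilibrium} A non-null set $F\in\mathscr{T}$ \emph{blocks} $x$ if some allocation $y$ has $\int_F y=\int_F\omega$ and $a_t\cdot y(t)>a_t\cdot x(t)$ on $F$. The \emph{core} $C(\mathscr{E})$ consists of the unblocked feasible allocations. Since no agent has an optimal bundle when a commodity is free, a \emph{price system} will be a vector in $\mathbb{R}^l_{++}$.

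\begin{definition}
An allocation $x$ is competitive on a set of agents if there is a price system $p$ such that, for almost all $t$ in the set, $x(t)$ maximises $a_t\cdot y$ subject to $y\geq0$ and $p\cdot y\leq p\cdot\omega(t)$. The set of feasible allocations that are competitive on $T$ is $W(\mathscr{E})$.
\end{definition}

The inclusion $W(\mathscr{E})\subseteq C(\mathscr{E})$ always holds. Define
\[
m(p,a)=\max_k \frac{a_k}{p_k},\qquad S(p,a)=\Big\{k:\frac{a_k}{p_k}=m(p,a)\Big\}.
\]
Thus $S(p,a)$ is the set of best buys, and $v_t(p)=m(p,a_t)\,p\cdot\omega(t)$ is indirect utility. For $y\geq 0$ we have
\begin{equation}\label{cost}
p\cdot y\geq \frac{a\cdot y}{m(p,a)},\quad\text{with equality if and only if }\supp y\subseteq S(p,a).
\end{equation}
We say that $p$ \emph{supports} $x$ if $\supp x(t)\subseteq S(p,a_t)$ almost everywhere.

Given $x$, write $u_t=a_t\cdot x(t)$ and
\[
g_t(p)=\frac{u_t}{m(p,a_t)}-p\cdot\omega(t),\qquad
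G_B(p)=\int_{A_B}g_t(p)+\int_{T_0}\min\{0,g_t(p)\}.
\]
The number $g_t(p)$ has the sign of $u_t-v_t(p)$. It lies between $-p\cdot\omega(t)$ and $p\cdot(x(t)-\omega(t))$, and it equals the latter almost everywhere exactly when $p$ supports $x$.

Our test for membership in the core comes from the separation argument of \cite{Aumann64}, \cite{Vind64} and \cite{Shitovitz73}, applied to one set of atoms at a time.

\begin{proposition}\label{test}
A feasible allocation $x$ is in the core if and only if for every $B\subseteq I$ there is a price system $p$ with $G_B(p)\geq0$.
\end{proposition}

\begin{proof}
Suppose $F$ blocks $x$ with $y$. Up to a null set, $F=A_B\cup(F\cap T_0)$ for some $B$. By \eqref{cost}, every price system satisfies
\[
0=\int_F p\cdot(y-\omega)>\int_F g_t(p)\geq G_B(p).
\]

Conversely, let $x$ be in the core and fix $B$. Let $Z$ be the set of vectors $\int_F(y-\omega)$, where $A_B\subseteq F\subseteq A_B\cup T_0$ and $y$ is an allocation with $a_t\cdot y(t)\geq u_t$ for all $t$. This set is convex: on $T_0$ use Lyapunov's theorem, and on $A_B$ average the bundles. It contains no strictly negative vector, since then $F$ would be non-null and could block by sharing out the leftover. Hence some nonzero $p\geq0$ has $p\cdot z\geq0$ on $Z$.

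Suppose $p_k=0$. Take $F=A_B\cup T_0$, and let $y_n(t)$ be $u_te_k/a_{tk}$ if $a_{tk}\geq1/n$ and $x(t)$ otherwise. Then $p\cdot\int_F(y_n-\omega)\to-p\cdot\int_F\omega<0$, which is impossible. So $p$ is a price system.

Now let $y(t)=u_te_k/a_{tk}$, where $k$ is the first element of $S(p,a_t)$. This map is integrable because $p\cdot y\leq p\cdot x$. With $F=A_B\cup\{t\in T_0:g_t(p)<0\}$ we obtain $G_B(p)=p\cdot\int_F(y-\omega)\geq0$.
\end{proof}

\paragraph{Covered tastes} The next definition reads a taste as a price system. It does not involve endowments.

\begin{definition}
Commodity $k$ is contested at $p$ if $k\in S(p,a_t)$ for a non-null set of small agents. A taste $b$ is covered if every commodity is contested at the price system $b$.
\end{definition}

Suppose the small agents have finitely many tastes $a^1,\dots,a^n$, each on a non-null set. The largest $\lambda$ with $\lambda a^s\leq b$ is $1/m(b,a^s)$, and it gives equality precisely in the coordinates $S(b,a^s)$. Therefore $b$ is covered if and only if there are $\lambda_1,\dots,\lambda_n\geq0$ with
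\[
b_k=\max_s\lambda_sa^s_k\quad\text{for all }k.
\]
In logarithms, this says that $b$ lies in the tropical convex hull of the $a^s$. The equivalence just shown is the standard membership test for that hull \citep{DS04}. Tropical methods have been applied to Ricardian trade by \cite{Shiozawa15} and to indivisible goods by \cite{BK19}.

\section{Results}

\subsection{Main results}

Fix a space of agents and a taste profile.

\begin{theorem}\label{main}
We have $C(\mathscr{E})=W(\mathscr{E})$ for every endowment if and only if one of the following holds:
\begin{enumerate}
\item there are no atoms;
\item there is exactly one atom, and its taste is covered;
\item there are at least two atoms, and they all have the same taste.
\end{enumerate}
\end{theorem}

The first case is Aumann's. With two commodities and finitely many small tastes, the second says that the atom's marginal rate of substitution lies weakly between the lowest and the highest among the small agents. For any $l$, two small tastes different from $b$ can cover it: halve the first coordinate of $b$ for one, halve the second for the other, and normalise. With $l$ small tastes, each having a different commodity as its unique best buy at $b$, coverage survives small changes in all $l+1$ tastes. If the support of the distribution of small tastes contains the vertices of the simplex, then every taste is covered.

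Atoms with different tastes can profit at one another's expense. The next result says when the small agents are nevertheless treated competitively.

\begin{theorem}\label{small}
Suppose there are finitely many atoms. For every endowment, every core allocation is competitive on $T_0$, if and only if either every atom has a covered taste, or there are at least two atoms and they all have the same taste.
\end{theorem}

These criteria are simple because they concern all endowments at once. For the last theorem the input is a single economy, given by the rational tastes, endowments and measures of finitely many types. The numbers of types and commodities are part of the input.

\begin{theorem}\label{hard}
Deciding whether $C(\mathscr{E})\neq W(\mathscr{E})$ is NP-hard, even when there is exactly one atom.
\end{theorem}

Hardness of testing whether a given outcome lies in the core of a game is familiar \citep{DP94}. Here no outcome is given.

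The proofs rest on a comparison of two price systems. At a core allocation the utilities of the small agents are bounded below by their indirect utilities at one price system, and above by those at another. If the two differ, the atoms must hold the whole supply of some commodity, and coverage rules this out. When the atoms share a taste we instead cut the economy into two self-sufficient parts. The converse statements follow from explicit endowments.

\subsection{Two price systems}

The upper bound in the first lemma is the budgetary exploitation theorem of \cite{Shitovitz73}. The coalitions behind the two bounds, atomless sets and their complements, are those studied by \cite{DGSV72}.

\begin{lemma}\label{two}
For every core allocation $x$ there are price systems $p$ and $q$ such that $p$ supports $x$ and
\[
v_t(q)\leq u_t\leq v_t(p)\quad\text{for almost all }t\in T_0.
\]
If $p$ and $q$ are proportional, then $x$ is competitive on $T_0$. If in addition there is at most one atom, then $x\in W(\mathscr{E})$.
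\end{lemma}

\begin{proof}
Proposition \ref{test} gives $q$ with $G_\emptyset(q)\geq0$, which is the lower bound. It also gives $p$ with
\[
0\leq G_I(p)\leq\int_T g_t(p)\leq\int_T p\cdot(x-\omega)=0.
\]
Equality in the second inequality is the upper bound. Equality in the third says that $p$ supports $x$.

If $p$ and $q$ are proportional, almost every small agent has $u_t=v_t(p)$ and consumes only best buys, so its bundle costs exactly its income and is optimal. Feasibility then balances the budget of a single atom, which also consumes only best buys.
\end{proof}

The next proof examines an extreme price ratio. This device is familiar from uniqueness arguments under gross substitutability; see \cite{Gale76} for uniqueness in linear exchange.

\begin{lemma}\label{corner}
Let $p$ support a feasible allocation $x$. Suppose $q$ is not proportional to $p$ and $v_t(q)\leq v_t(p)$ for almost all $t\in T_0$. Let $j$ minimise $q_k/p_k$. Then $j$ is not contested at $p$, and some atom consumes $j$. If that atom has taste $b$, then $j$ is not contested at $b$.
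\end{lemma}

\begin{proof}
Scale $q$ so that $q\geq p$ and $q_j=p_j$. Since $q\neq p$, every agent has $q\cdot\omega(t)>p\cdot\omega(t)$. If $j\in S(p,a_t)$, then $m(q,a_t)=m(p,a_t)$ and so $v_t(q)>v_t(p)$. Hence $j$ is not contested at $p$.

It follows that almost no small agent consumes $j$. Some atom therefore does, and its taste $b$ satisfies $j\in S(p,b)$. If $j\in S(b,a_t)$, both factors in
\[
\frac{a_{tk}}{p_k}=\frac{a_{tk}}{b_k}\cdot\frac{b_k}{p_k}
\]
are maximal at $k=j$, so $j\in S(p,a_t)$. This happens only on a null subset of $T_0$.
\end{proof}

\subsection{Atoms with a common taste}

Atoms with different endowments are not interchangeable, so we cannot give each a scaled copy of the small agents. We use a separate scale factor for each commodity. Write $\theta\circ y$ for the coordinatewise product.

\begin{lemma}\label{common}
If there are at least two atoms and all have taste $b$, then $C(\mathscr{E})=W(\mathscr{E})$.
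\end{lemma}

\begin{proof}
Let $x$ be in the core, and partition $I$ into nonempty sets $B$ and $B'$. We claim that some price system $p$ supports $x$ and satisfies
\begin{equation}\label{claim}
u_t=v_t(p)\text{ for almost all }t\in T_0,\qquad p\cdot\int_{A_B}(x-\omega)=0.
\end{equation}
By feasibility, the claim for $B$ is equivalent to the claim for $B'$.

Lemma \ref{two} gives $u_t>0$ almost everywhere on $T_0$. For $\theta\in\mathbb{R}^l$ put $w_\theta(t)=a_t\cdot(\theta\circ x(t))/u_t$, a weighted average of the coordinates of $\theta$. Consider the linear system
\begin{equation}\label{split}
\theta\circ\bar\omega=\int_{A_B}\omega+\int_{T_0}w_\theta\,\omega .
\end{equation}
Dividing row $j$ by $\bar\omega_j$ puts it in the Leontief form $\theta=h+M\theta$. Here $h$ is strictly positive, $M$ is nonnegative, and row $j$ of $M$ sums to $\int_{T_0}\omega_j/\bar\omega_j<1$. So there is a unique solution $\theta=\sum_{n\geq0}M^nh$, and it is strictly positive.

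Let $\theta'$ be the solution for $B'$. Both $\theta+\theta'$ and $\one$ solve \eqref{split} with $I$ in place of $B$. Hence $\theta+\theta'=\one$, and $0<w_\theta<1$ almost everywhere on $T_0$.

Put $Y=\int_{A_I}x$. Then
\[
b\cdot\int_{A_B}x+b\cdot\int_{A_{B'}}x=b\cdot(\theta\circ Y)+b\cdot(\theta'\circ Y).
\]
By the symmetry of the claim we may assume that $b\cdot\int_{A_B}x\leq b\cdot(\theta\circ Y)$. Choose $p$ with $G_B(p)\geq0$. Using \eqref{split}, feasibility and \eqref{cost},
\begin{align*}
0&=p\cdot\Big(\theta\circ Y-\int_{A_B}\omega\Big)+\int_{T_0}p\cdot(\theta\circ x-w_\theta\,\omega)\\
&\geq\int_{A_B}g_t(p)+\int_{T_0}w_\theta(t)\,g_t(p)\;\geq\;G_B(p)\;\geq\;0.
\end{align*}
All three inequalities are equalities. As $\theta$ is strictly positive, the first gives $\supp Y\subseteq S(p,b)$ and $\supp x(t)\subseteq S(p,a_t)$ almost everywhere on $T_0$. Thus $p$ supports $x$. As $0<w_\theta<1$, the second gives $g_t(p)=0$ almost everywhere on $T_0$. The third then gives $\int_{A_B}g_t(p)=0$. This proves the claim.

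Apply it to $B=\{i\}$ to obtain a price system $p^i$ for each atom. Suppose two of these, $p$ and $p'$, are not proportional. Lemma \ref{corner} applies to them in both orders. So a minimiser $j$ and a maximiser $k$ of the ratio of $p'$ to $p$ are both consumed by atoms. They then belong to both $S(p,b)$ and $S(p',b)$, giving $p_j/p_k=b_j/b_k=p'_j/p'_k$. The minimum and maximum ratios are equal, a contradiction.

Hence all the $p^i$ are proportional. By \eqref{claim}, one supporting price system balances almost every budget, and $x\in W(\mathscr{E})$.
\end{proof}

\subsection{Non-competitive core allocations}

In each construction one taste $b$ serves as the supporting price system. For a taste $a$, let $d(a)=e_k/b_k$, where $k$ is the first element of $S(b,a)$. At prices $b$ the bundles $d(a)$ and $\one$ both cost one, and $a\cdot d(a)=m(b,a)$. Since tastes are normalised, $m(b,a)>1$ whenever $a\neq b$.

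\paragraph{One atom exploits another} This requires only a difference in tastes.

\begin{lemma}\label{differ}
If two atoms have different tastes, then $C(\mathscr{E})\neq W(\mathscr{E})$ for some endowment.
\end{lemma}

\begin{proof}
Let atoms $1$ and $2$ have tastes $b$ and $c\neq b$. Choose $\gamma\in(0,1)$ and $\epsilon>0$ with $\gamma\, m(b,c)\geq1+\epsilon\mu(T)$. Outside these atoms put $\omega(t)=\epsilon\one$ and $x(t)=\epsilon d(a_t)$. Set
\[
\Omega_2=\one,\quad X_2=\gamma d(c),\quad
\Omega_1=\one+\int_{T\setminus A_1}x,\quad X_1=\one+\int_{T\setminus A_1}\omega .
\]
Then $x$ is feasible and supported by $b$. The function $g_t(b)$ integrates to $1-\gamma$ on $A_1$, integrates to $\gamma-1$ on $A_2$, and vanishes elsewhere. So $G_B(b)\geq0$ unless $2\in B$ and $1\notin B$. In that case
\[
G_B(c)\geq\gamma\, m(b,c)-1-\epsilon\mu(T)\geq0.
\]
Thus $x$ is in the core. Since $X_1$ is strictly positive, an equilibrium price system would be proportional to $b$. At such prices atom $2$ does not spend its income.
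\end{proof}

\paragraph{The atoms exploit the small agents} We construct the atomless part first.

\begin{lemma}\label{ocean}
Suppose $b$ is not covered. There are a price system $q$, and a bounded endowment $\omega$ and allocation $x$ on $T_0$, such that $x$ is not competitive on $T_0$ and, almost everywhere,
\[
\supp x(t)\subseteq S(b,a_t),\qquad v_t(q)\leq u_t\leq v_t(b).
\]
\end{lemma}

\begin{proof}
Let $j$ be uncontested at $b$, so that $\rho_t=a_{tj}/(b_j\,m(b,a_t))<1$ almost everywhere. Let $n_t$ be the least integer $n\geq2$ with $\rho_t\leq1-1/n$, taking $n_t=2$ on the exceptional null set. Put $s_t=1-1/n_t$ and
\[
\omega_j(t)=\frac{s_t}{b_j},\qquad \omega_k(t)=\frac{1-s_t}{(l-1)b_k}\quad(k\neq j).
\]
Then $b\cdot\omega(t)=1$. Obtain $q$ from $b$ by halving coordinate $j$. Almost everywhere,
\[
\frac{v_t(q)}{v_t(b)}=\Big(1-\frac{s_t}{2}\Big)\max\{1,2\rho_t\}
\leq\max\Big\{\frac34,\,(2-s_t)s_t\Big\}=1-\frac1{n_t^2}.
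\]
Choose a non-null set $E\subseteq T_0$ on which $n_t$ and $d(a_t)$ are constant, and $E'\subset E$ of half its measure. Let $x(t)=\kappa_t d(a_t)$, where $\kappa_t=1-1/(2n_t^2)$ on $E'$ and $\kappa_t=1-1/n_t^2$ elsewhere. Then $u_t=\kappa_tv_t(b)$, which gives the inequalities.

The agents in $E'$ and $E\setminus E'$ have equal endowments but receive different multiples of one nonzero bundle. No price system makes both groups spend exactly their income.
\end{proof}

These properties persist when $\omega$ and $x$ are multiplied by the same positive constant.

\begin{lemma}\label{exploit}
Suppose there are finitely many atoms and one has an uncovered taste $b$. Suppose also that it is the only atom, or that some atom has a different taste. Then for some endowment there is a core allocation that is not competitive on $T_0$.
\end{lemma}

\begin{proof}
Start from Lemma \ref{ocean}. If there is one atom, give it the total endowment $\one+\int_{T_0}x$ and the total consumption $\one+\int_{T_0}\omega$. The allocation is feasible and $G_\emptyset(q)=G_I(b)=0$, so it is in the core.

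Otherwise, let $J\subset I$ index the atoms with taste $b$, and put $n=|J|$. Number the remaining atoms $1,\dots,r$, with tastes $c_1,\dots,c_r$. The set $K=S(b,c_1)$ omits some commodity, so $\beta=b\cdot\one_K<1$. Multiply the coordinates of $b$ in $K$ by $1+\eta$ to obtain $b'$, with $\eta>0$ small enough that $S(b',c_1)=K$. Choose $\gamma\in(\beta,1)$ so close to one that $\gamma\, m(b,c_i)>1$ for all $i\leq r$ and
\[
\Delta=(1+\eta)(\gamma-\beta)-(1-\beta)>0.
\]

For a small $\epsilon>0$, multiply $\omega$ and $x$ on $T_0$ by $\epsilon^r$. Put $R=T_0\cup A_2\cup\dots\cup A_r$ and define
\begin{align*}
\Omega_1&=\one, & X_1&=(\gamma/\beta)\one_K,\\
\Omega_i&=\epsilon^{i-1}\one, & X_i&=\gamma\epsilon^{i-1}d(c_i)\qquad(2\leq i\leq r).
\end{align*}
For $i\in J$ define
\[
n\Omega_i=(\gamma/\beta-1)\one_K+\epsilon\one+\int_Rx,\qquad
nX_i=\one-\one_K+\epsilon\one+\int_R\omega.
\]
The allocation is feasible and supported by $b$. Thus $\int_Tg_t(b)=0$, and $g_t(b)\leq0$ almost everywhere outside $A_J$. At any fixed price system $p$ we have $\int_R|g_t(p)|=O(\epsilon)$. We check Proposition \ref{test} case by case.
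\begin{enumerate}
\item If $B=\emptyset$, then $G_B(q)=0$.
\item If $J\subseteq B$, then $G_B(b)\geq\int_Tg_t(b)=0$.
\item Suppose $1\in B$ and $J\not\subseteq B$. The integral of $g_t(b')$ over $A_1$ is $\Delta$. Since $m(b',b)=1$, its integral over each atom in $J$ is $-\Delta/n+O(\epsilon)$. Hence $G_B(b')\geq\Delta/n-O(\epsilon)$.
\item Suppose $1\notin B$ and $B$ meets $J$. The integral of $g_t(b)$ over each atom in $J$ is $(1-\gamma)/n+O(\epsilon)$. Hence $G_B(b)\geq(1-\gamma)/n-O(\epsilon)$.
\item If $B\subseteq\{2,\dots,r\}$ has least element $i$, then
\[
G_B(c_i)\geq(\gamma\, m(b,c_i)-1)\epsilon^{i-1}-O(\epsilon^i).
\]
\end{enumerate}
These cases include all of the finitely many sets $B$. For small $\epsilon$ the allocation is therefore in the core.
\end{proof}

\paragraph{Proof of the classification theorems}

\begin{proof}[Proof of Theorem \ref{small}]
If every atom has a covered taste, Lemma \ref{corner} forces the two price systems of Lemma \ref{two} to be proportional. Every core allocation is then competitive on $T_0$. The case of a common taste is Lemma \ref{common}. In every other case Lemma \ref{exploit} applies.
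\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In cases 1 and 2, Lemma \ref{corner} again makes the two price systems proportional, and Lemma \ref{two} gives $C(\mathscr{E})=W(\mathscr{E})$. Case 3 is Lemma \ref{common}. If none of the cases holds, there is either a single atom with an uncovered taste or a pair of atoms with different tastes. Apply Lemma \ref{exploit} or Lemma \ref{differ}, respectively.
\end{proof}

\subsection{A fixed endowment}

\paragraph{One small taste} The core allocation used in the second half of the next proof is the one constructed by \citet[Lemma 5]{Clark21}.

\begin{proposition}\label{threshold}
Suppose there is one atom, with taste $b$ and total endowment $\Omega$, and all small agents have taste $a$. Let $K=S(a,b)$. Then $C(\mathscr{E})=W(\mathscr{E})$ if and only if
\begin{equation}\label{ineq}
a\cdot\Omega\leq\sum_{k\in K}a_k\bar\omega_k .
\end{equation}
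\end{proposition}

\begin{proof}
Assume \eqref{ineq}. Let $x$ be in the core, let $X$ be the atom's total consumption, and take $p,q$ from Lemma \ref{two}. Almost every small agent has $u_t\geq v_t(q)\geq a\cdot\omega(t)$, so $a\cdot X\leq a\cdot\Omega$. If $X_k=\bar\omega_k$ for all $k\in K$, then \eqref{ineq} forces $\supp X=K$ and $u_t=a\cdot\omega(t)$ almost everywhere on $T_0$. Thus $x$ is competitive at prices $a$.

Otherwise the small agents consume some $k\in K$. Then $k\in S(p,a)$, and we can scale $p$ so that $p\geq a$ and $p_k=a_k$. Any commodity $j$ that they consume has $p_j=a_j$. If the atom consumes $j$, then $b_j/p_j\geq b_k/a_k\geq b_j/a_j$, and again $p_j=a_j$. Hence $p=a$, so $u_t\leq v_t(a)=a\cdot\omega(t)$ almost everywhere on $T_0$. Equality holds, and $x$ is competitive at prices $a$.

Conversely, let $X$ maximise $b\cdot X$ subject to $0\leq X\leq\bar\omega$ and $a\cdot X\leq a\cdot\Omega$. The last constraint binds because $a\cdot\Omega<a\cdot\bar\omega$. Give $X$ to the atom, and divide $\bar\omega-X$ among the small agents in proportion to $a\cdot\omega(t)$. Then $u_t=a\cdot\omega(t)$ on $T_0$. A blocking set would have to contain the atom and give it a better bundle satisfying the same constraints. So the allocation is in the core.

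If it is competitive at $p$, then $v_t(p)=a\cdot\omega(t)$ almost everywhere on $T_0$. By \eqref{cost} and strict positivity of $\omega$, the price system $p$ is proportional to $a$. Hence $\supp X\subseteq K$, and $a\cdot X=a\cdot\Omega$ gives \eqref{ineq}.
\end{proof}

For example, give the atom and $T_0$ measure one each. Let the atom have taste $(2/3,1/3)$ and endowment $(1,1)$, and let the small agents have taste $(1/2,1/2)$ and endowment $(2,2)$. There are gains from trade and the atom's type is unshared. Yet \eqref{ineq} reads $1\leq3/2$, so every core allocation is competitive. This contradicts Theorem 1 of \cite{Clark21}. Lemma 4 of that paper asserts that two demands are both infeasible, whereas its proof shows only that at least one is.

\paragraph{Many small tastes} We reduce from satisfiability. Tastes are left unnormalised here, which changes no preference.

\begin{proof}[Proof of Theorem \ref{hard}]
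Take a formula in conjunctive normal form with $n\geq1$ variables and $r$ nonempty clauses. There are $l=2n+2$ commodities: commodity $0$, money $*$, and one for each literal $\lambda$. There are $N=3n+r+1$ types, each of measure one, and all but the first are small. Put $\delta=1/(40N)$ and $\epsilon=\delta/(40l)$. Every agent owns $\epsilon\one$ in addition to the bundle below, and every unlisted taste coefficient is $1$.
\begin{center}
\begin{tabular}{lll}
Type & Taste & Bundle\\\hline
the atom & & $3n\,e_*$\\
a buyer for each literal $\lambda$ & $40$ on $\lambda$ & $6e_0+3e_*$\\
a seller for each pair $\lambda,\bar\lambda$ & $10$ on money & $e_\lambda+e_{\bar\lambda}$\\
a type for each clause & $2$ on its literals & $\delta e_0$
\end{tabular}
\end{center}
The supply of each literal is $1+N\epsilon\leq9/8$, and that of money is $9n+N\epsilon$. When no price exceeds $40$, the bundle $\epsilon\one$ costs at most $\delta$. The economy can be written down in polynomial time.

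Suppose the formula has a satisfying assignment. Give each clause agent $\delta$ units of a true literal in its clause, and each seller $9$ units of money. The buyers of $\lambda$ share the rest of $\lambda$ equally, receiving between $39/40$ and $9/8$ each. The atom receives all of commodity $0$ and the remaining $N\epsilon$ units of money.

Let $p$ equal $8$ on false literals and $1$ elsewhere. It supports this allocation and no small agent overspends, so $G_I(p)=0$. Let $q_0=1$, $q_*=10$ and $q_\lambda=40$ for all $\lambda$. Then $m(q,a_t)=1$ for every agent. The values of $v_t(q)$ for buyers, sellers and clause agents are at most $36+\delta$, $80+\delta$ and $2\delta$. Their utilities are at least $39$, $90$ and $2\delta$. Thus $G_\emptyset(q)=0$, and the allocation is in the core.

It is not competitive. The atom consumes commodity $0$ and money, so in an equilibrium we could take both prices to be one. Each buyer would spend more than $9$ on at most $9/8$ units, so every literal would cost more than $8$. Sellers would then earn more than $16$ and spend $9$.

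Conversely, suppose there is a non-competitive core allocation. The price systems $p,q$ of Lemma \ref{two} are not proportional. At the atom's taste $\one$, money and all literals are contested. By Lemma \ref{corner}, commodity $0$ is therefore consumed by the atom and is not contested at $p$. We can scale $p$ so that $1=p_0\leq p_k$ for all $k$. Each commodity is somebody's best buy and everyone has coefficient $1$ on commodity $0$, so also $p_k\leq40$.

Call a literal \emph{cheap} if $p_\lambda<2$. A clause agent has a strictly better buy than commodity $0$, and this can only be a cheap literal in its clause. It remains to show that two opposite literals cannot both be cheap.

If $\lambda$ is cheap, its buyers consume only $\lambda$, so their mean utility is at most $40\cdot9/8=45$. Almost all of them have $u_t\geq v_t(q)\geq120\,q_*/q_\lambda$. Hence $q_\lambda/q_*\geq8/3$. If $\bar\lambda$ were cheap too, the sellers of this pair would have
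\[
v_t(q)\geq\frac{10(q_\lambda+q_{\bar\lambda})}{q_*}\geq\frac{160}{3}>10(4+\delta)\geq v_t(p),
\]
contrary to Lemma \ref{two}. So some assignment makes all cheap literals true, and it satisfies the formula.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aumann(1964)]{Aumann64}
R.~J. Aumann. Markets with a continuum of traders. \emph{Econometrica}, 32:39--50, 1964.

\bibitem[Baldwin and Klemperer(2019)]{BK19}
E.~Baldwin and P.~Klemperer. Understanding preferences: ``demand types'', and the existence of equilibrium with indivisibilities. \emph{Econometrica}, 87:867--932, 2019.

\bibitem[Clark(2021)]{Clark21}
A.~Clark. Core equivalence with large agents. arXiv:2103.05136, 2021.

\bibitem[Deng and Papadimitriou(1994)]{DP94}
X.~Deng and C.~H. Papadimitriou. On the complexity of cooperative solution concepts. \emph{Mathematics of Operations Research}, 19:257--266, 1994.

\bibitem[Develin and Sturmfels(2004)]{DS04}
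M.~Develin and B.~Sturmfels. Tropical convexity. \emph{Documenta Mathematica}, 9:1--27, 2004.

\bibitem[Dr\`eze et~al.(1972)]{DGSV72}
J.~H. Dr\`eze, J.~J. Gabszewicz, D.~Schmeidler, and K.~Vind. Cores and prices in an exchange economy with an atomless sector. \emph{Econometrica}, 40:1091--1108, 1972.

\bibitem[Gabszewicz and Mertens(1971)]{GM71}
J.~J. Gabszewicz and J.-F. Mertens. An equivalence theorem for the core of an economy whose atoms are not ``too'' big. \emph{Econometrica}, 39:713--721, 1971.

\bibitem[Gale(1976)]{Gale76}
D.~Gale. The linear exchange model. \emph{Journal of Mathematical Economics}, 3:205--209, 1976.

\bibitem[Greenberg and Shitovitz(1986)]{GS86}
J.~Greenberg and B.~Shitovitz. A simple proof of the equivalence theorem for oligopolistic mixed markets. \emph{Journal of Mathematical Economics}, 15:79--83, 1986.

\bibitem[Shiozawa(2015)]{Shiozawa15}
Y.~Shiozawa. International trade theory and exotic algebras. \emph{Evolutionary and Institutional Economics Review}, 12:177--212, 2015.

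\bibitem[Shitovitz(1973)]{Shitovitz73}
B.~Shitovitz. Oligopoly in markets with a continuum of traders. \emph{Econometrica}, 41:467--501, 1973.

\bibitem[Vind(1964)]{Vind64}
K.~Vind. Edgeworth-allocations in an exchange economy with many traders. \emph{International Economic Review}, 5:165--177, 1964.

\end{thebibliography}

\end{document}
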